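\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\HB}{\bar{\mathcal{H}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1. }\em}{\par}

\title{The Limits of Smooth Projections under Edge Adjacency:\\
A Sharp Threshold for Bounded Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$c$-smooth projection} maps every graph into a target class, fixes the
graphs that satisfy a given hypothesis, and stretches distances by a factor of
at most $c$. Blocki, Blum, Datta and Sheffet introduced such maps to answer
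arbitrary queries with differential privacy. Under edge adjacency they gave a
$3$-smooth projection onto graphs of maximum degree $k$. We show how far this
result can be extended or improved in the same model, for large $n$ and with
no limit on running time.

Our main result is a sharp threshold for $k$-degenerate graphs, for every fixed
$k\ge2$. If the output may be $(2k-1)$-degenerate, a greedy projection is
$2$-smooth. If it must be $(2k-2)$-degenerate, then deterministic projections
need $c=\Omega(n^{1/3})$ and randomized ones need $c=\Omega(\sqrt{\log n})$.
The deterministic bound also holds for planar graphs, and for any map that
fixes graphs of treewidth two and whose outputs exclude a fixed minor.

We also show that every subgraph-closed hypothesis whose graphs have at most
$m$ edges has an $O(\sqrt m)$-smooth projection. For deterministic projections
this is tight in the worst case up to a factor $O(\sqrt{\log m})$. Finally, for
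projections onto maximum degree $k$, the constant $3$ is optimal among
deterministic maps for every $k\ge3$, and randomization saves at most
$O(1/\sqrt k)$.
\end{abstract}

\section{Introduction}

Social networks are sparse, but a differentially private algorithm has to
protect every input, including dense graphs that will never occur. Blocki,
Blum, Datta and Sheffet~\cite{BBDS} proposed a way to profit from sparsity
nonetheless. The analyst names a \emph{hypothesis} $\HH$, a set of graphs
believed to contain the input. The input is passed through a \emph{projection}
$\mu$, which leaves members of $\HH$ alone and sends all other graphs into
$\HH$, or into a larger class $\HB$. If changing one edge of the input changes
at most $c$ edges of the output, then any query can be answered with noise
proportional to $c$ times its sensitivity inside $\HB$.

For the class $\HH_k$ of graphs with maximum degree at most $k$, they achieved
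$c=3$, and they asked which other hypotheses can be used. A degree bound is
violated by a single celebrity. The usual remedy is to bound the
\emph{degeneracy}, which tolerates hubs and is small in many real
networks~\cite{ELS}. This hypothesis also lowers sensitivity. For example, the
number of $r$-cliques has global sensitivity $\binom{n-2}{r-2}$, while an edge
of a $k$-degenerate graph lies in at most $n\binom{k}{r-3}$ such cliques.
Planarity and bounded treewidth are other natural candidates. Do these
hypotheses have smooth projections? And is $3$ the right constant for $\HH_k$?

In this work we address both questions; Table~\ref{tab:results} lists the
bounds. For degeneracy, the answer depends on exactly how much larger the
target class is. A projection that fixes $k$-degenerate graphs can be $2$-smooth
if its output may have degeneracy $2k-1$. Lowering this allowance by one forces
polynomial smoothness in the deterministic setting of~\cite{BBDS}, and
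unbounded smoothness even with randomization (Theorem~\ref{thm:degeneracy}). For
planar graphs, no enlargement to a proper minor-closed class avoids the
polynomial bound for deterministic projections (Theorem~\ref{thm:minor}).

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & Hypothesis & Target & Upper bound & Lower (det.) & Lower (rand.)\\ \hline
Thm.~\ref{thm:general} & subgraph-closed, $\le m$ edges & same
 & $O(\sqrt m)$ & $\Omega(\sqrt{m/\log m})$ & --\\ \hline
Thm.~\ref{thm:minor} & planar, or treewidth $\le2$ & no $K_h$ minor
 & $O(\sqrt n)$ & $\Omega(n^{1/3})$ & --\\ \hline
Thm.~\ref{thm:degeneracy} & $\CC_k$ & $\CC_{2k-1}$ & $2$ & -- & --\\ \hline
Thm.~\ref{thm:degeneracy} & $\CC_k$, $k\ge2$ & $\CC_{2k-2}$
 & $O(\sqrt n)$ & $\Omega(n^{1/3})$ & $\Omega(\sqrt{\log n})$\\ \hline
Thm.~\ref{thm:three} & $\HH_k$, $k\ge3$ & $\HH_k$
 & $3$ \cite{BBDS} & $3$ & $3-O(1/\sqrt k)$\\ \hline
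\end{tabular}
\caption{Smoothness under edge adjacency, for fixed $k$, fixed $h\ge5$ and large
$n$. Here $\CC_k$ is the class of $k$-degenerate graphs. The lower bound in the
first row is for a worst-case hypothesis.}
\label{tab:results}
\end{table}

The polynomial bounds have a topological cause. We build graphs with $\ell$
bottlenecks of adjustable width, and a projection must cut at least one of
them. It may abandon one bottleneck for another only gradually. Sperner's lemma
then yields an input on which all $\ell$ bottlenecks are nearly cut at once,
although cutting the narrowest would have been enough. A smooth projection
cannot move a graph that far.

These are lower bounds for projections, which must serve all queries at once.
They do not limit mechanisms designed for a single query. In particular, every
real-valued query still has the lossless but inefficient extension
of~\cite[Theorem~1]{BBDS}.

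\subsection{Related Work}

Blocki et al.~\cite{BBDS} give two obstacles to smooth projections. One is a
hypothesis consisting of two distant graphs, which is not closed under
subgraphs. The other is an NP-hardness argument under vertex adjacency.
Raskhodnikova and Smith~\cite{RS} note that the $3$-smooth projection extends
queries with values in any metric space, and state that some stretch greater
than $1$ is necessary. Jain, Smith and Wagaman~\cite{JSW} adapt that projection
to streams and show that $3$ is tight for this particular algorithm.
Theorem~\ref{thm:three} applies to every algorithm. Projections to bounded
degree under vertex adjacency, which we do not treat, are studied
in~\cite{KNRS,JSW,ASSSU}.

A projection is a stable algorithm for an edge-deletion problem. Stable
approximation algorithms are designed in~\cite{VY,KY}, and polynomial
sensitivity lower bounds are derived from PCPs in~\cite{FY,FHY}. For covering
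problems those bounds assume an approximation ratio that is at most
polylogarithmic. A $c$-smooth projection only guarantees the ratio $c+1$, so we
have to handle polynomial ratios.

Several of our tools come from elsewhere. Haney et al.~\cite{HLMPRS} use the
two-dimensional Sperner lemma to bound the stretch of a retraction of a grid
onto its boundary; Lemma~\ref{lem:bottleneck} is a high-dimensional argument of
the same kind. Anderson and Mayr~\cite{AM} simulate monotone circuits by
low-degree peeling, to show that approximating degeneracy within a factor below
two is P-complete. Claim~\ref{clm:circuit} follows their idea, with gadgets that
reach the exact gap we need and keep track of deleted edges.
Lemma~\ref{lem:cube} is a variant of the isoperimetry behind Nowak's spaces
without property~A~\cite{Nowak}. Our use of the Borsuk--Ulam theorem is the
standard way to bound Urysohn width. The stability of greedy matroid bases, used
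in Claim~\ref{clm:greedy}, is folklore.

\section{Preliminaries}

\subsection{Graphs and Hypotheses}

Let $\GG$ be the set of simple graphs on a fixed set of $n$ vertices. We
identify a graph with its edge set and put $d(G,G')=|G\sd G'|$. Graphs at
distance $1$ are \emph{neighbors}. The networks of~\cite{BBDS} also carry vertex
labels. Our hypotheses ignore labels, so our upper bounds carry over by leaving
the labels alone, and our lower bounds by fixing them.

A graph is \emph{$k$-degenerate} if its vertices can be removed (\emph{peeled})
one at a time, each having at most $k$ remaining neighbors when it is removed.
Equivalently, it has no subgraph of minimum degree at least $k+1$. We write
$\CC_k$ for this class, and $\HH_k$ for the graphs of maximum degree at most $k$.

\subsection{Projections and Privacy}

\begin{definition}[after~\cite{BBDS}]
Let $\HH\subseteq\HB\subseteq\GG$. A \emph{projection of $\HH$ into $\HB$} is a
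map $\mu:\GG\to\HB$ with $\mu(G)=G$ for all $G\in\HH$. If $\HB=\HH$, it is a
projection \emph{onto} $\HH$. It is \emph{$c$-smooth} if
$d(\mu(G),\mu(G'))\le c$ for all neighbors $G,G'$.

In a \emph{randomized} projection, $\mu(G)$ is a random member of $\HB$ that
always equals $G$ when $G\in\HH$. It is $c$-smooth if the outputs on any two
neighbors can be coupled so that their expected distance is at most $c$.
\end{definition}

Projections are deterministic unless we say otherwise. The \emph{restricted
sensitivity} $RS_f(\HB)$ of a query $f$ is its Lipschitz constant on $\HB$. If
$\mu$ is $c$-smooth, then $f\circ\mu$ has global sensitivity at most
$c\cdot RS_f(\HB)$, so Laplace noise of scale $c\cdot RS_f(\HB)/\epsilon$ gives
$\epsilon$-differential privacy~\cite{BBDS,DMNS}. The queries
$f=d(\cdot,\mu(G))$ show that the least such $c$ is exactly the worst-case loss
in sensitivity.

We work with the \emph{edit set} $R(G)=G\sd\mu(G)$. It is empty on $\HH$, and
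$R(G)\sd R(G')=(G\sd G')\sd(\mu(G)\sd\mu(G'))$. Hence a $c$-smooth projection
satisfies
\begin{equation}\label{eq:edit}
|R(G)\sd R(G')|\le(c+1)\,d(G,G'),\qquad |R(G)|\le(c+1)\,d(G,\HH).
\end{equation}
For randomized projections, composing couplings along a shortest path gives
both inequalities in expectation.

We also use the \emph{Freudenthal triangulation} of $\mathbb R^D$~\cite{Kuhn}.
The vertices of each of its $D$-simplices form a lattice path that takes one
unit step in each coordinate direction. It restricts to a triangulation of any
box with integer corners, and of the region $0\le z_1\le\dots\le z_D\le M$ for
any positive integer $M$.

\section{Projections for General Hypotheses}

We begin with the worst case among hypotheses closed under deleting edges. This
sets the scale for the later bounds.

\begin{lemma}\label{lem:generic}
Let $\HH$ be nonempty and subgraph-closed, and let its members have at most
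$m\ge1$ edges. Then there is a $3\lceil\sqrt m\rceil$-smooth projection onto
$\HH$.
\end{lemma}
\begin{proof}
Order the vertex pairs, and let $T_j$ delete the first $j$ edges of a graph (all
of them, if there are fewer). Adding an edge to $G$ changes $T_j(G)$ by at most
one edge, so $T_j$ does not increase distances. Put $s=\lceil\sqrt m\rceil$ and
$\delta(G)=d(G,\HH)$, and let $\nu(G)$ be a member of $\HH$ nearest to $G$.
Define
\[\mu(G)=T_{s\delta(G)}(\nu(G)).\]
This is a projection onto $\HH$. Let $G,G'$ be neighbors with
$\delta(G)\le\delta(G')\le\delta(G)+1$. If $\delta(G)\ge s$, both outputs are
empty. Otherwise $d(\nu(G),\nu(G'))\le\delta(G)+1+\delta(G')\le2s$, and the two
truncation lengths differ by at most $s$.
\end{proof}

This projection need not be efficient. Its smoothness is nearly the best
possible.

\begin{claim}\label{clm:worst}
For all large $m\le\binom n2$, there is a subgraph-closed hypothesis whose
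members have at most $m$ edges and onto which every $c$-smooth projection has
$c=\Omega(\sqrt{m/\log m})$.
\end{claim}

We prove this in the appendix. The maximal graphs of the hypothesis, which is
not closed under isomorphism, are indexed by the points of a grid. Each omits
its own small set of edges. The Borsuk--Ulam theorem gives a few nearby inputs
on which a projection must delete many of these sets. Together,
Lemma~\ref{lem:generic} and Claim~\ref{clm:worst} give the following.

\begin{theorem}[General hypotheses]\label{thm:general}
Let $m\le\binom n2$ be large. Among subgraph-closed hypotheses whose members have
at most $m$ edges, the worst-case optimal smoothness of a deterministic
projection is $\Omega(\sqrt{m/\log m})$ and $O(\sqrt m)$.
\end{theorem}

\section{Projections for Sparse Hypotheses}

Lemma~\ref{lem:generic} gives smoothness $O(\sqrt n)$ for planar graphs, for
bounded treewidth and for bounded degeneracy. We now show that a polynomial
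loss is unavoidable for these classes, apart from the case of forests.

\subsection{A General Obstruction}

In the next lemma, $x_i$ is the width of the $i$th bottleneck and $E_i$ is the
part of the graph in which it can be cut.

\begin{lemma}\label{lem:bottleneck}
Let $\ell\ge2$. Suppose there are graphs $G_x$ for
$x\in\{0,\dots,\ell^2\}^\ell$, disjoint sets $E_1,\dots,E_\ell$ of vertex pairs,
and numbers $a,b\ge1$ such that
\begin{enumerate}
\item $d(G_x,G_{x'})\le a\|x-x'\|_1$ for all $x,x'$;
\item $G_x\in\HH$ whenever some coordinate of $x$ is zero;
\item for every $x$ and every $\bar G\in\HB$, some $i$ has
$|(G_x\sd\bar G)\cap E_i|\ge x_i/b$.
\end{enumerate}
Then every $c$-smooth projection of $\HH$ into $\HB$ has
$c+1\ge(\ell-2)/(3ab)$.
\end{lemma}
\begin{proof}
Put $y_i(x)=b\,|R(G_x)\cap E_i|$ and $\sigma=ab(c+1)$. By~\eqref{eq:edit} and
conditions 1 and 2,
\[\|y(x)-y(x')\|_1\le\sigma\|x-x'\|_1,\qquad \|y(x)\|_1\le\sigma\min_i x_i .\]
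Consider the simplex $\{x\ge0:\sum_i x_i=\ell^2\}$. Give it the Freudenthal
triangulation, using the partial sums of $x$ as coordinates. The vertices of
each cell then form a path $x^1,\dots,x^\ell$ with $\|x^{j+1}-x^j\|_1=2$.

Assign to each lattice point $x$ an index $i$ with $y_i(x)\ge x_i$, as follows.
If all coordinates are positive, use condition 3 with $\bar G=\mu(G_x)$.
Otherwise choose $i$ with $x_i=0<x_{i+1}$, reading indices cyclically. Color $x$
with $i+1$. The color of a point is always one of its positive coordinates, so
Sperner's lemma gives a cell $x^1,\dots,x^\ell$ on which all colors appear.

For every $i$, the function $x_i-y_i(x)$ is thus nonpositive somewhere on this
path. Its value at $x^1$ is therefore at most its total variation along the
path. Summing over $i$,
\[\ell^2-\|y(x^1)\|_1\le2(\sigma+1)(\ell-1).\]
Some coordinate of $x^1$ is at most $\ell$, so $\|y(x^1)\|_1\le\sigma\ell$.
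Hence $\ell\le3\sigma+2$.
\end{proof}

\subsection{Excluded Minors}

\begin{theorem}[Excluded minors]\label{thm:minor}
Fix $h$. Suppose that $\HH$ contains all graphs of treewidth at most $2$, and
that no graph in $\HB\supseteq\HH$ has a $K_h$ minor. Then every deterministic
$c$-smooth projection of $\HH$ into $\HB$ has $c=\Omega(n^{1/3})$.
\end{theorem}
\begin{proof}
Replace each edge $uv$ of $K_h$ by a chain of vertices
$u=u_0,u_1,\dots,u_\ell=v$. For each link $u_{i-1},u_i$ of each chain, reserve
$\ell^2$ further vertices. In $G_x$, join the first $x_i$ of them to both
$u_{i-1}$ and $u_i$. There are no other edges. Let $E_i$ consist of the possible
edges in the $i$th links of all chains. We use $O(h^2\ell^3)$ vertices and leave
the rest isolated, so we can take $\ell=\Omega(n^{1/3})$.

Condition 1 of Lemma~\ref{lem:bottleneck} holds with $a=h^2$. If $x_i=0$, every
chain is broken. Each block of $G_x$ is then an edge or a $K_{2,r}$, so $G_x$
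has treewidth at most $2$. If $\bar G$ differs from $G_x$ in fewer than $x_i$
pairs of $E_i$ for every $i$, then every link keeps a path, and $\bar G$ contains
a subdivision of $K_h$. So condition 3 holds with $b=1$.
\end{proof}

Treewidth $2$ cannot be replaced by treewidth $1$, since the case $k=1$ of the
next claim gives a $2$-smooth projection onto forests.

\subsection{Bounded Degeneracy}

\begin{claim}\label{clm:greedy}
For every $k\ge1$ there is a polynomial-time $2$-smooth projection of $\CC_k$
into $\CC_{2k-1}$.
\end{claim}
\begin{proof}
The unions of $k$ forests are the independent sets of a matroid, and
independence can be tested in polynomial time~\cite{Edmonds,Oxley}. Order the
vertex pairs and let $\mu(G)$ be the greedy basis of $G$, that is, the set of
edges not spanned by earlier edges of $G$. A $k$-degenerate graph is a union of
$k$ forests, so it is fixed. Every subgraph of a union of $k$ forests has
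average degree less than $2k$, so $\mu(G)\in\CC_{2k-1}$. Finally,
$\mu(G+e)-e\subseteq\mu(G)$ and $|\mu(G+e)|\ge|\mu(G)|$. So adding $e$ gains at
most one edge and loses at most one.
\end{proof}

Below $2k-1$, peeling is rich enough to simulate circuits with feedback.

\begin{definition}
A \emph{circuit} is a loopless directed graph, possibly with cycles, whose nodes
are OR-nodes and AND-nodes. Each AND-node has exactly two in-neighbors. A
\emph{configuration} is obtained by switching off some arcs that enter OR-nodes.
A nonempty set $S$ of nodes is \emph{self-supporting} in a configuration if,
using only the arcs that are on, every OR-node of $S$ has an in-neighbor in $S$
and every AND-node of $S$ has both in-neighbors in $S$.
\end{definition}

\begin{claim}\label{clm:circuit}
Let $k\ge2$ and $q=\binom k2$. Given a circuit with $L$ nodes and arcs in total,
there are a set of $O(k^2L)$ vertices, disjoint sets $T_w$ of vertex pairs
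indexed by the nodes, and a graph $G(\phi)$ for each configuration $\phi$, such
that
\begin{enumerate}
\item switching one arc changes $q$ edges of $G(\phi)$;
\item if $\phi$ has no self-supporting set, then $G(\phi)\in\CC_k$;
\item if $\bar G\in\CC_{2k-2}$, then every self-supporting set of $\phi$ contains
a \emph{damaged} node, meaning a node $w$ for which $T_w$ meets
$G(\phi)\sd\bar G$.
\end{enumerate}
\end{claim}

The proof is in the appendix. Each node is built from the $k$th power of a path.
This graph can be peeled from a free end, although its inner vertices have
degree $2k$. Deleting an inner edge leaves those degrees at least $2k-1$ and
makes room for one outgoing edge. This spare unit of degree is why the threshold
is at $2k-1$.

Any single node is cheap to damage, so a wide bottleneck has to be spread over
many nodes. We do this with a ring of expanders.

\begin{claim}\label{clm:ring}
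For $k,\ell\ge2$, the conditions of Lemma~\ref{lem:bottleneck} can be met for
$\HH=\CC_k$ and $\HB=\CC_{2k-2}$ on $O(k^2\ell^3)$ vertices, with
$a=\binom k2$ and $b=16$.
\end{claim}

Sperner's lemma does not apply to a projection that picks its bottleneck at
random. For randomized projections we use the following fact instead: a weighted
choice of points near $z$ in the Hamming cube cannot vary slowly with $z$.

\begin{lemma}\label{lem:cube}
Let $N\ge8$, and let $p_y(z)\ge0$ for $y,z\in\{0,1\}^N$. Suppose that for
every $z$,
\[\sum_y p_y(z)\le\frac N{16}\qquad\text{and}\qquad
\sum_{y:\,\|y-z\|_1\le N/8}p_y(z)\ge\frac12 .\]
Then $\sum_y|p_y(z)-p_y(z')|\ge1/4$ for some $z,z'$ that differ in one bit.
\end{lemma}
\begin{proof}
Let $a_r=\E_z\sum_{y:\|y-z\|_1=r}p_y(z)$, with $z$ uniform. The interval
$(N/8,N/2]$ contains at least $N/4$ integers, so one of them, $\rho$, has
$a_\rho\le1/4$. Write $z^i$ for $z$ with bit $i$ flipped. Sum $p_y(z)-p_y(z^i)$
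over all $y$ with $\|y-z\|_1<\rho$ and all $i$ with $y_i=z_i$, and average over
$z$. The result is
\[\sum_{r<\rho}\big((N-r)a_r-(r+1)a_{r+1}\big)
=\sum_{r<\rho}(N-2r)a_r-\rho a_\rho\ \ge\ \frac{3N}4\cdot\frac12-\frac N8=\frac N4 .\]
Hence $\E_z\sum_{i=1}^N\sum_y|p_y(z)-p_y(z^i)|\ge N/4$.
\end{proof}

\begin{claim}\label{clm:random}
For fixed $k\ge2$, every randomized $c$-smooth projection of $\CC_k$ into
$\CC_{2k-2}$ has $c=\Omega(\sqrt{\log n})$.
\end{claim}

The appendix proves Claims~\ref{clm:ring} and~\ref{clm:random}. In the latter,
the input encodes a point $z$, and the only cheap way to lower the degeneracy is
to delete a group of edges that names some $y$ near $z$. Combining
Claim~\ref{clm:greedy}, Claim~\ref{clm:ring} with $\ell=\Theta(n^{1/3})$, and
Claim~\ref{clm:random} gives our main theorem.

\begin{theorem}[Degeneracy threshold]\label{thm:degeneracy}
Fix integers $K\ge k\ge2$.
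\begin{enumerate}
\item If $K\ge2k-1$, there is a deterministic polynomial-time $2$-smooth
projection of $\CC_k$ into $\CC_K$.
\item If $K\le2k-2$, a $c$-smooth projection of $\CC_k$ into $\CC_K$ has
$c=\Omega(n^{1/3})$ if it is deterministic, and $c=\Omega(\sqrt{\log n})$ if it
is randomized.
\end{enumerate}
\end{theorem}

\section{Smooth Projections and $\HH_k$}

We return to maximum degree. The projection of~\cite{BBDS} makes three changes
when a new edge joins two vertices of degree $k$ and displaces one old edge at
each. Discarding the new edge would be cheaper. But a projection sees only the
current graph, and we show that it cannot tell which edge is new.

\begin{claim}\label{clm:detthree}
For $k\ge3$ and $n$ sufficiently large in terms of $k$, there is no
deterministic $2$-smooth projection onto $\HH_k$.
\end{claim}

The proof, by double counting, is in the appendix. Since distances are integers,
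it gives the first half of the following theorem.

\begin{theorem}[Optimality of $3$]\label{thm:three}
Let $k\ge3$ and let $n$ be sufficiently large in terms of $k$. A $c$-smooth
projection onto $\HH_k$ has $c\ge3$ if it is deterministic, and
$c\ge3-O(1/\sqrt k)$ if it is randomized.
\end{theorem}
\begin{proof}
It remains to treat a randomized $\mu$ with $c\le3$. Fix a set $U$ of $k$
vertices, and reserve $k+1$ private leaves for each. For a graph $\Gamma$ on $U$
and $S\subseteq U$, form $G(\Gamma,S)$ from $\Gamma$ by joining each $v\in U$ to
an initial segment of its leaves, so that $v$ has degree $k+1$ if $v\in S$ and
degree $k$ otherwise. By~\eqref{eq:edit}, $\E|R(G(\Gamma,S))|\le4|S|$.

Let $s=\lfloor\sqrt k\rfloor$. Choose uniformly a set $S\subseteq U$ of size $s$,
distinct $u,v\in U\setminus S$, and a graph $\Gamma$ without the edge $uv$. Put
$G=G(\Gamma,S)$. Then $G+uv=G(\Gamma+uv,S\cup\{u,v\})$.

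Each of $\Gamma$ and $\Gamma+uv$ is a uniform graph, independent of $(S,u,v)$,
conditioned on an event of probability $1/2$. The conditioning at most doubles
probabilities. Without it, $u$ and $v$ are each uniform in $U\setminus S$ given
the first graph, and $uv$ is a uniform pair of the $s+2$ vertices of degree
$k+1$ given the second. Therefore
\begin{align*}
\Pr[\text{some pair in $R(G)$ contains $u$ or $v$}]&\le2\cdot2\cdot\frac{8s}{k-s},\\
\Pr[uv\in R(G+uv)]&\le2\cdot\frac{4(s+2)}{\binom{s+2}2}=\frac{16}{s+1}.
\end{align*}
Under any coupling, with probability $1-O(1/\sqrt k)$ neither event occurs. Then
$u$ and $v$ are nonadjacent and have degree $k$ in $\mu(G)$, while $\mu(G+uv)$
contains $uv$. So $\mu(G+uv)$ lacks an edge of $\mu(G)$ at $u$ and another at
$v$, and the two outputs are at distance at least $3$.
\end{proof}

\section{Future Questions/Directions}

{\bf Exponents:} For planarity and for degeneracy below the threshold, the
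optimal deterministic smoothness lies between $n^{1/3}$ and $n^{1/2}$. What is
the right exponent? {\bf Randomization:} Is the loss for degeneracy polynomial
for randomized projections too? For planar graphs we have no superconstant
randomized bound. {\bf Bounded Degree:} Theorem~\ref{thm:three} does not cover
$k=2$, or projections of $\HH_k$ into $\HH_K$ with $K>k$.

\begin{thebibliography}{99}\small
\bibitem{ASSSU} I.~Aden-Ali, A.~Sealfon, A.~Smith, T.~Steinke and J.~Ullman.
Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
\bibitem{AM} R.~Anderson and E.~W. Mayr. A P-complete problem and approximations
to it. Technical report, Stanford University, 1984.
\bibitem{BBDS} J.~Blocki, A.~Blum, A.~Datta and O.~Sheffet. Differentially
private data analysis of social networks via restricted sensitivity.
\emph{ITCS}, 2013. arXiv:1208.4586.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise
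to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{Edmonds} J.~Edmonds. Minimum partition of a matroid into independent
subsets. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{ELS} D.~Eppstein, M.~L\"offler and D.~Strash. Listing all maximal
cliques in large sparse real-world graphs. \emph{ACM J. Exp. Algorithmics} 18, 2013.
\bibitem{FHY} N.~Fleming, M.~Hopkins and Y.~Yoshida. Sensitivity and locality
lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.
\bibitem{FY} N.~Fleming and Y.~Yoshida. Sensitivity lower bounds for
approximation algorithms. arXiv:2411.02744, 2024.
\bibitem{HLMPRS} S.~Haney, M.~Liaee, B.~M. Maggs, D.~Panigrahi, R.~Rajaraman and
R.~Sundaram. Retracting graphs to cycles. arXiv:1904.11946, 2019.
\bibitem{JSW} P.~Jain, A.~Smith and C.~Wagaman. Time-aware projections: Truly
node-private graph statistics under continual observation. arXiv:2403.04630, 2024.
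\bibitem{KNRS} S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova and A.~Smith.
Analyzing graphs with node differential privacy. \emph{TCC}, 2013.
\bibitem{Kuhn} H.~W. Kuhn. Some combinatorial lemmas in topology.
\emph{IBM J. Res. Develop.} 4, 1960.
\bibitem{KY} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for
covering problems. arXiv:2307.08213, 2023.
\bibitem{Mat} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Nowak} P.~W. Nowak. Coarsely embeddable metric spaces without
Property~A. \emph{J. Funct. Anal.} 252, 2007.
\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford
University Press, 2011.
\bibitem{RS} S.~Raskhodnikova and A.~Smith. Efficient Lipschitz extensions for
high-dimensional graph statistics and node private degree distributions.
arXiv:1504.07912, 2015.
\bibitem{VY} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms.
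\emph{SODA}, 2021.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\begin{reminder}{Claim~\ref{clm:worst}}
Some subgraph-closed hypothesis with at most $m$ edges per graph requires
deterministic smoothness $\Omega(\sqrt{m/\log m})$.
\end{reminder}
\begin{proof}
Let $t=\lceil64s\ln s\rceil$, where $s$ is the largest integer for which
$18st\le m$. Then $s=\Omega(\sqrt{m/\log m})$. Let $X=\{-t,\dots,t\}^{4s}$.

\emph{The hypothesis.} Name $16st$ vertex pairs $(i,j,\pm)$, for $i\in[4s]$ and
$j\in[2t]$. For $z\in X$, let $L_z$ consist of the pairs $(i,j,+)$ with
$j\le t+z_i$ and the pairs $(i,j,-)$ with $j\le t-z_i$. Then
$|L_z\setminus L_y|=\|z-y\|_1$. Arrange $2st$ further pairs in an array $A$ with
$t$ rows and $2s$ columns. For each $y\in X$, choose a set $A_y$ with one entry
from each row, so that
\begin{equation}\label{eq:union}
|A_{y_1}\cup\dots\cup A_{y_s}|\ge st/4\quad\text{for all distinct }y_1,\dots,y_s .
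\end{equation}
Uniform independent choices work. Indeed, each of the $st$ choices for
$y_1,\dots,y_s$ is new with conditional probability at least $1/2$, so
Hoeffding's inequality bounds the failure probability by $e^{-st/8}$. There are
at most $(2t+1)^{4s^2}<e^{st/8}$ tuples when $s$ is large. Let $\HH$ consist of
all subgraphs of the graphs $F_y=L_y\cup(A\setminus A_y)$.

\emph{Each cell has few labels.} Suppose that $\mu$ is $c$-smooth with
$c+1<s/8$. Put $G_z=L_z\cup A$, and label $z$ by a point $y(z)$ with
$\mu(G_z)\subseteq F_{y(z)}$. The set $R(G_z)$ contains both $A_{y(z)}$ and
$L_z\setminus L_{y(z)}$. Since $d(G_z,F_z)=t$, \eqref{eq:edit} gives
\[\|z-y(z)\|_1\le|R(G_z)|\le(c+1)t<st/8 .\]
Give the box $[-t,t]^{4s}$ the Freudenthal triangulation. The vertices of a cell
form a path of $4s$ steps, each changing two edges of $G_z$. The union of their
edit sets therefore has size at most $(c+1)(t+8s)<st/4$. By~\eqref{eq:union},
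each cell has fewer than $s$ labels.

\emph{Two distant cells share a label.} Choose points
$\gamma(y)\in\mathbb R^{2s-1}$, for $y\in X$, of which any $2s$ are affinely
independent. Extend $z\mapsto\gamma(y(z))$ linearly over the cells to a
continuous map $g$ on the box. If $g(p)=g(p')$, then affine independence forces
any two cells containing $p$ and $p'$ to share a label. In that case
\begin{equation}\label{eq:close}
\|p-p'\|_1\le2(4s+st/8)<4st .
\end{equation}
Let $B$ be a $4s\times2s$ matrix in which any $2s$ rows are independent. For a
unit vector $u$, more than $2s$ entries of $Bu$ are nonzero. By compactness we
may scale $B$ so that at least $2s$ entries always have absolute value at least
$t$. Let $p(u)$ be $Bu$ with its entries clipped to $[-t,t]$. Then
$\|p(u)-p(-u)\|_1\ge4st$ for all $u$. The Borsuk--Ulam theorem~\cite{Mat} says
that a continuous map $S^{2s-1}\to\mathbb R^{2s-1}$ agrees on some antipodal
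pair. Applied to $g\circ p$, it contradicts~\eqref{eq:close}.
\end{proof}

\begin{reminder}{Claim~\ref{clm:circuit}}
Circuits can be encoded by graphs, with $q=\binom k2$ edges per arc, so that a
configuration without a self-supporting set is $k$-degenerate, while an
undamaged self-supporting set prevents $(2k-2)$-degeneracy.
\end{reminder}
\begin{proof}
A \emph{strip} has vertices $v_1,v_2,\dots$ in a row, two of them adjacent when
their positions differ by at most $k$. Its two ends are the \emph{head} and the
\emph{tail}. For $j\le k$, the $j$th vertex from an end has degree $k+j-1$. All
other vertices have degree $2k$. Some vertices are designated as \emph{ports}.
Ports are at least three positions apart and more than $2k$ positions from both
ends.

To \emph{feed} an end is to give the $j$th vertex from that end $k-j$ new edges,
for each $1\le j<k$. This takes $q$ edges and raises these degrees to $2k-1$.
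The other endpoint of a feeding edge is always a port, and no port is used
twice. We use two kinds of strip.
\begin{itemize}
\item In a \emph{one-way strip}, delete the edge $v_jv_{j+1}$ at each port $v_j$,
and feed the tail from $q$ ports of the same strip.
\item A \emph{two-way strip} has $q$ ports. Delete both $v_{j-1}v_j$ and
$v_jv_{j+1}$ at each port $v_j$.
\end{itemize}
The gadget of an OR-node is a one-way strip, and each incoming arc that is on
feeds its head. The gadget of an AND-node is a two-way strip whose ports feed the
head of a one-way strip. Its two incoming arcs feed the two ends of the two-way
strip. Every arc draws its edges from $q$ ports reserved for it in the one-way
strip of its source. This defines the simple graph $G(\phi)$ on $O(k^2L)$
vertices. Let $T_w$ consist of the edges inside the gadget of $w$ and the
possible edges of all arcs entering $w$. Property 1 is immediate.

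For property 2, we first peel single strips. A one-way strip with no remaining
edges feeding its head can be peeled from head to tail. At its turn, a port has
$k-1$ later neighbors along the strip and at most one other edge. Any other
vertex has at most $k$ neighbors, because the edges feeding the tail have left
with their ports. A two-way strip with one unfed end can be peeled from that
end. A port again has at most $(k-1)+1$ neighbors. For $j<k$, the $j$th vertex
from the far end has at most $(j-1)+(k-j)$ neighbors, and all other vertices
have at most $k$.

Now let $S\ne\emptyset$ be the set of nodes whose gadgets remain. It is not
self-supporting, so it contains an OR-node with no in-neighbor in $S$, or an
AND-node with an in-neighbor outside $S$. The gadget of that node can be peeled;
for an AND-node, peel the two-way strip first. Repeating this peels all of
$G(\phi)$.

For property 3, let $S$ be self-supporting with no damaged node. Consider the
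subgraph of $\bar G$ induced by the gadgets of $S$. In it, both ends of every
strip are fed. The deletions at ports cost each inner vertex at most one of its
$2k$ edges, except for the ports of two-way strips. Those lose two edges and gain
one inside their own gadget. The minimum degree is therefore at least $2k-1$, so
$\bar G\notin\CC_{2k-2}$.
\end{proof}

\begin{reminder}{Claim~\ref{clm:ring}}
Lemma~\ref{lem:bottleneck} applies to $\CC_k\subseteq\CC_{2k-2}$ on
$O(k^2\ell^3)$ vertices, with $a=\binom k2$ and $b=16$.
\end{reminder}
\begin{proof}
Given node sets $P$ and $Q$, there is a set of at most $16(|P|+|Q|)$ arcs from
$P$ to $Q$ that joins every subset of density at least $1/4$ in $P$ to every such
subset of $Q$. Random arcs fail with probability at most
$\big(2\,(15/16)^{16}\big)^{|P|+|Q|}<1$. Call such a set an \emph{expander}.
Through it, any quarter of $P$ reaches more than three quarters of $Q$.

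Our circuit has only OR-nodes, arranged in $\ell$ sections around a ring. Let
$J=\lceil\log_2\ell^2\rceil$. A section has layers $P_J,\dots,P_0$ and
$Q_0,\dots,Q_J$, with $|P_j|=|Q_j|=2^j$. Put an expander from $P_j$ to $P_{j-1}$
and from $Q_{j-1}$ to $Q_j$ for $1\le j\le J$, and one from $Q_J$ to the layer
$P_J$ of the next section. Also put a perfect matching from $P_j$ to $Q_j$ for
each $j$. The matching arcs are the \emph{bridges} of the section, and we list
them in order of increasing $j$. The circuit has $O(\ell^3)$ nodes and arcs.

In configuration $\phi_x$, the first $x_i$ bridges of section $i$ are on and its
other bridges are off. Let $G_x=G(\phi_x)$, and let $E_i$ be the union of the sets
$T_w$ over the nodes of section $i$. Condition 1 holds with $a=q$. A
self-supporting set contains a directed cycle, and a directed cycle crosses a
bridge in every section. This gives condition 2.

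Suppose that condition 3 fails for $x$ and some $\bar G\in\CC_{2k-2}$. Then every
$x_i$ is positive, and section $i$ has fewer than $x_i/16$ damaged nodes. In
section $i$, let $j\le J$ be the largest integer with $2^{j+1}-1\le x_i$. All
bridges from $P_j$ to $Q_j$ are on. Since $x_i<2^{j+2}$, fewer than $2^j/4$
nodes of the section are damaged. This is less than a quarter of any layer with
index at least $j$.

Start from at least half of $P_J$, and follow arcs through undamaged nodes only.
We reach at least half of each layer down to $P_j$, then at least a quarter of
each of $Q_j,\dots,Q_J$, and then at least half of $P_J$ in the next section. This
continues around the ring forever, so the undamaged nodes contain a directed
cycle. That cycle is self-supporting, contradicting Claim~\ref{clm:circuit}.
\end{proof}

\begin{reminder}{Claim~\ref{clm:random}}
For fixed $k\ge2$, randomized projections of $\CC_k$ into $\CC_{2k-2}$ require
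smoothness $\Omega(\sqrt{\log n})$.
\end{reminder}
\begin{proof}
Let $t\ge3$ and $N=t^2$. The \emph{elements} are the literals
$(i,\beta)\in[N]\times\{0,1\}$ together with, for each $y\in\{0,1\}^N$, a separate
set $A_y$ of $t$ tokens. Put $B_y=A_y\cup\{(i,1-y_i):i\in[N]\}$.

Each element $e$ has two OR-nodes $e^-,e^+$ and a \emph{switch} arc $e^-\to e^+$.
There are also $N$ disjoint copies of a \emph{checker}. A checker has one OR-node
for each $y$, with arcs from all $e^+$ with $e\in B_y$. A binary tree of AND-nodes
combines these OR-nodes, and its root has an arc to every $e^-$. The circuit has
size $2^{O(N)}$, so we can take $t=\Omega(\sqrt{\log n})$.

For a set $S$ of elements, let $\phi_S$ switch off exactly the switches of the
elements outside $S$. Suppose that $S\cap B_y=\emptyset$ for some $y$. A
self-supporting set then contains no $e^+$ with $e\in B_y$, hence no OR-node for
$y$, hence no root. It follows that it contains no $e^-$, no $e^+$, and no node
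at all. So $G(\phi_S)\in\CC_k$.

For $z\in\{0,1\}^N$, let $S_z$ consist of all tokens and the literals $(i,z_i)$,
and put $G_z=G(\phi_{S_z})$. Since $S_z\setminus A_z$ misses $B_z$, we have
$d(G_z,\CC_k)\le qt$. Flipping one bit of $z$ changes $2q$ edges. Put
$\sigma=q(c+1)$, and suppose that $\sigma\le t/16$.

Measure damage with respect to $\bar G=\mu(G_z)$, and call an element damaged if
either of its nodes is. Let $p_y(z)$ be the expected fraction of $A_y$ that is
damaged. The sets $T_w$ are disjoint, so by~\eqref{eq:edit} the expected number
of damaged nodes is at most $\sigma t\le N/16$. For the same reason, when $z,z'$
differ in one bit,
\[\sum_yp_y(z)\le\sigma\le\frac N{16},\qquad
\sum_y|p_y(z)-p_y(z')|\le\frac{2\sigma}t\le\frac18 .\]
With probability at least $1/2$, at most $N/8$ nodes are damaged. Some checker is
then undamaged. If every $B_y$ contained an undamaged element of $S_z$, the nodes
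of these elements and this checker would form an undamaged self-supporting set.
So for some $y$, all of $S_z\cap B_y$ is damaged. This set consists of $A_y$ and
$\|y-z\|_1$ literals, so $\|y-z\|_1\le N/8$. Thus
$\sum_{y:\|y-z\|_1\le N/8}p_y(z)\ge1/2$ for every $z$, which contradicts
Lemma~\ref{lem:cube}. Hence $q(c+1)>t/16$.
\end{proof}

\begin{reminder}{Claim~\ref{clm:detthree}}
For $k\ge3$ and large $n$, no deterministic projection onto $\HH_k$ is
$2$-smooth.
\end{reminder}
\begin{proof}
Suppose that $\mu$ is $2$-smooth. If $n$ is odd, keep one fixed vertex isolated
and ignore it in the following definitions. A graph has \emph{type I} if one
vertex $v$ has degree $k+1$, one vertex $w$ has degree $k-1$, and all others have
degree $k$. It has \emph{type II} if the two ends of one edge $f=uv$ have degree
$k+1$ and all others have degree $k$. Both types exist for large $n$.

Let $G'$ have type I. For each of the $k+1\ge4$ edges $e$ at $v$ we have
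$G'-e\in\HH_k$, so $|R(G')\sd\{e\}|\le2$. Thus $|R(G')|\le3$. Some such $e$ then
lies outside $R(G')$, which gives $|R(G')|\le1$. Since $\mu(G')\in\HH_k$, the set
$R(G')$ consists of one edge at $v$. Call it $e(G')$.

Let $G$ have type II, and put $R=R(G)$. Since $G-f\in\HH_k$, we have
$|R\sd\{f\}|\le2$. The set $R$ contains an edge at $u$ and an edge at $v$, so
$f\in R$ and $|R|\le3$. For each of the $2k$ edges $g$ adjacent to $f$, the graph
$G-g$ has type I, and therefore $|R\sd\{g,e(G-g)\}|\le2$. If $g\notin R$, this
forces $e(G-g)\in R$ and $|R|\le2$. Such a $g$ exists, so $R$ has at most one pair
besides $f$. That pair misses an end of $f$, say $v$. Then $e(G-g)=f$ for all
edges $g\notin R$ at $u$, and there are at least $k-1$ of them. Call $(G,g)$
\emph{good} if $e(G-g)=f$. The fraction of good pairs is at least
$(k-1)/(2k)\ge1/3$.

We now count from the other side. A pair $(G,g)$ is determined by $G'=G-g$ and
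$f$, because $g$ joins $w$ to the end of $f$ other than $v$. So each $G'$ of
type I comes from at most one good pair. If $v$ and $w$ are at distance at least
$3$ in $G'$, then $G'$ comes from $k+1$ pairs in all.

Only an $O_k(1/n)$ fraction of the type I graphs have $v$ and $w$ within distance
$2$. To see this, take such a graph, choose one of the $n-O_k(1)$ vertices $w'$ at
distance at least $5$ from $v$, and replace an edge $w'x$ by $wx$. The result has
type I. It arises in only $O_k(1)$ ways, since $w$ is still within distance $2$
of $v$. The fraction of good pairs is therefore at most
$(1+o(1))/(k+1)\le1/4+o(1)$, a contradiction for large $n$.
\end{proof}

\end{document}
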